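# On the Capacity of Evolution Strategies to Learn the Landscape Hessian with Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covariance matrix $C$ of the individuals selected by a $(\mu,\lambda)$ Evolution Strategy with isotropic mutations on a quadratic landscape with Hessian $H$. For $\mu=1$ it is known that $C$ commutes with $H$ at the optimum, and that $C$ becomes proportional to $H^{-1}$ as $\lambda\to\infty$ on a fixed landscape. We first give an exact formula for $C$ about any parent point. We then determine $C$ explicitly up to an absolute constant factor, for every dimension, Hessian, parent and $\lambda\ge2\mu$. The relative error is $O(1/d)$ when an effective dimension $d$ is large. At the optimum, an accurate relation $C^{-1}\propto H$ requires a population exponential in the dimension, and we give matching bounds. In contrast, $C^{-1}-I\propto H$ holds to any given accuracy with a population independent of the dimension.

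## 1 Introduction

Evolution Strategies (ESs) are commonly believed to learn the inverse Hessian from their selected individuals, a view that goes back at least to Rudolph [1]. Shir, Roslund and Yehudayoff [2] isolated the role of selection by fixing the parent and the isotropic mutation distribution. Their main theorem says that, at the optimum of a quadratic function, the covariance $C$ of the $(1,\lambda)$-winner commutes with the Hessian $H$.

Shir and Yehudayoff later proved that a scalar multiple of $CH$ tends to $I$ as $\lambda\to\infty$, first at the optimum [3] and then about any parent [4]. They also proposed an extension to $(\mu,\lambda)$-selection, with numerical support [4]. To our knowledge these are the strongest results for this model. They fix the landscape before taking the limit, and their authors note that the required populations appear impractical. Convergence to the inverse Hessian has also been proved for various schemes that adapt the sampling distribution [5, 6, 7, 8], which is a different setting.

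The aim of this paper is to determine $C$ **at every population size, uniformly over all landscapes**. We first replace the commutation theorem by an exact formula that holds about any parent (Theorem 1). Our main result (Theorem 2) concerns the matrix
$$P=2\theta H+\frac{bb^T}{1+d},$$
where $\theta$ solves one explicit scalar equation, and the vector $b$ and the effective dimension $d$ are explicit functions of $\theta$. We prove that $C^{-1}$ is always within an absolute constant factor of $I+P$, and that $C^{-1}-I$ is within a factor $1\pm O(1/d)$ of $P$ when $d$ is large.

Three further results follow from this analysis. Here $n$ is the dimension and $\kappa$ is the condition number of $H$.

- The inverse relation extends to $(\mu,\lambda)$-selection whenever $\mu/\lambda\to0$, with the optimal rate $(\mu/\lambda)^{2/n}$.
- At the optimum, for $\kappa\ge2$ and small $\varepsilon$, it reaches accuracy $\varepsilon$ at $\lambda/\mu=e^{O(n)}\varepsilon^{-n/2}\det(H/\Delta_n)^{1/2}$ and not earlier, where $\Delta_n$ is the least eigenvalue of $H$.
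- At the optimum, $C^{-1}-I$ is proportional to $H$ with accuracy $\varepsilon$ once $\lambda/\mu\ge\kappa^{O(1/\varepsilon)}$, in any dimension. In dimension of order at least $\kappa^2/\varepsilon^2$, two offspring suffice.

The tools have classical origins. Truncated Gaussian moments were expressed through additional $\chi^2$ degrees of freedom by Tallis [9]; see also [10]. Replacing a conditioning by an exponential tilt is the Gibbs conditioning principle [11]. The saddlepoint method is due to Daniels [12], and bent contours for quadratic forms appear in Rice [13]. The work here lies in making the estimates uniform in all parameters and in averaging them over the random selection threshold.

Section 2 states the model. Section 3 gives the exact formula, and Section 4 proves the main theorem. Section 5 treats recovery of the Hessian, and Section 6 concludes.

## 2 Statistical Learning with a Finite Population

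Our research question is the following.

> For a given population size, dimension and parent, what is the covariance of the selected individuals, and how accurately does it reveal the Hessian?

### 2.1 Problem and Model

As in [2], let $J(x)=x^THx$ on $\mathbb R^n$. The eigenvalues of $H$ are $\Delta_1\ge\dots\ge\Delta_n>0$, and $\kappa=\Delta_1/\Delta_n$. By rotation invariance we take $H$ diagonal.

Each iteration draws $\lambda$ independent copies of $x\sim\mathcal N(m,I)$, where the parent $m$ is fixed. The $\mu$ offspring with the smallest values are the *winners*. Throughout,
$$\rho=\mu/\lambda\le 1/2 .$$
Let $y$ be a uniformly chosen winner, with mean $\bar y$ and covariance $C$. The setting of [2] is $m=0$, $\mu=1$. We write $C^{\rm av}$ for the covariance of the average of the $\mu$ winners, which is the matrix considered in [4].

The *cutoff* $T$ is the $(\mu+1)$-th smallest value, and the *gap* is $G=T-J(y)$.

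### 2.2 Probability Functions of the Cutoff and of the Tilted Step

Let $\psi=J(x)$ have distribution function $F$ and variance $\sigma^2=\sum_i(2\Delta_i^2+4\Delta_i^2m_i^2)$. Given $T$, the winners in random order are independent copies of $x$ conditioned on $\psi\le T$. The variable $p=F(T)$ has the ${\rm Beta}(\mu+1,\lambda-\mu)$ law. With $\nu=\min(\mu+1,3)$,
$$\mathbb E\,p^j=\prod_{i=1}^j\frac{\mu+i}{\lambda+i}\le(j+1)!\,\rho^j,\qquad \mathbb E\frac\rho p=1,\qquad \Pr\{p\le u\rho\}\le 2u^\nu. \tag{1}$$
The last bound is Markov's inequality for the number of $\nu$-sets of offspring below the $u\rho$-quantile.

For $s>0$ define
$$\Sigma_s=(I+2sH)^{-1},\quad A_s=I-\Sigma_s={\rm diag}(a_i),\quad b_s=A_sm,\quad \beta_s=\Sigma_s^{1/2}b_s,$$
$$d(s)=\tfrac12\operatorname{tr}A_s^2,\qquad V(s)=d(s)+|\beta_s|^2,\qquad W(s)=1+V(s).$$
Reweighting the law of $x$ by $e^{-sJ}$ gives the *tilted* law $\mathcal N(\Sigma_sm,\Sigma_s)$, with expectation $\mathbb E_s$. The normalizing constant is
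$$L(s)=\mathbb Ee^{-s\psi}=\prod_i(1+2s\Delta_i)^{-1/2}\exp\Big(-\frac{s\Delta_im_i^2}{1+2s\Delta_i}\Big).$$
Writing $x=\Sigma_sm+\Sigma_s^{1/2}\xi_s$, we have
$$Y:=s(J-\mathbb E_sJ)=\tfrac12(\xi_s^TA_s\xi_s-\operatorname{tr}A_s)+\beta_s^T\xi_s ,\tag{2}$$
so $Y$ has tilted variance $V(s)$. Put
$$D(s)=-s\,\mathbb E_sJ-\ln L(s)=\tfrac12\big[\ln\det(I+2sH)-\operatorname{tr}A_s+|b_s|^2\big],$$
$$\Lambda(s)=D(s)+\tfrac12\ln W(s),\qquad t(s)=\mathbb E_sJ+1/s .$$
Since $sa_i'=a_i(1-a_i)$ and $(\mathbb E_sJ)'=-V/s^2$, differentiation gives
$$sD'=V,\qquad -V\le sV'\le2V,\qquad s\Lambda'\ge V/2,\qquad t'=-W/s^2. \tag{3}$$
Thus $\Lambda$ is an increasing bijection of $(0,\infty)$ and $t$ is a decreasing one. Define $\theta$ by
$$\boxed{\Lambda(\theta)=\ln(\lambda/\mu).}\tag{4}$$

**Notation.** Except in Lemma 1, the symbols $\Sigma,A,a_i,b,\beta,d,W$ without an argument refer from now on to $s=\theta$. The letters $K,c$ denote positive absolute constants that may change from line to line. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are also absolute. We write $\preceq$ for the positive semidefinite order and ${\rm cond}$ for the ratio of the extreme eigenvalues.

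## 3 Exact Covariance Formulation

Let $\mathcal E,\mathcal E'$ be standard exponential variables, independent of each other and of the offspring. Put
$$g(\Delta)=\Pr\{G>2\Delta\mathcal E\}=1-\mathbb Ee^{-G/(2\Delta)},\qquad g_i=g(\Delta_i),\qquad g_{ij}=\Pr\{G>2\Delta_i\mathcal E+2\Delta_j\mathcal E'\}.$$

**Theorem 1.** *For every parent $m$, we have $\bar y=g(H)m$ and*
$$C_{ij}=g_i\mathbf 1_{i=j}+m_im_j(g_{ij}-g_ig_j).$$
*The commutator has rank at most two:*
$$HC-CH=H\bar y\,(m-\bar y)^T-(m-\bar y)(H\bar y)^T.$$
*At the optimum $m=0$,*
$$\boxed{C=I-\mathbb E\exp\big(-\tfrac12GH^{-1}\big).}$$
*In that case $C$ and $H$ have exactly the same eigenspaces, with the eigenvalues in opposite order.*

*Proof.* Let $T'$ be the $\mu$-th smallest of $\lambda-1$ independent copies of $\psi$, and let $w(u)=\rho^{-1}\Pr\{T'>u\}$. The law of $y$ has density $w(J(\cdot))$ with respect to that of $x$. When a given offspring wins, $T$ is the $\mu$-th smallest of the other values. Hence
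$$\mathbb E\,w(\psi+u)=\Pr\{G>u\}\qquad(u\ge0).$$
The moments of the tilted law give
$$\mathbb E[x_ie^{-s\psi}]=\frac{m_iL(s)}{1+2s\Delta_i},\qquad 
\mathbb E[x_ix_je^{-s\psi}]=\frac{\mathbf 1_{i=j}L(s)}{1+2s\Delta_i}+\frac{m_im_jL(s)}{(1+2s\Delta_i)(1+2s\Delta_j)}.$$
The factor $(1+2s\Delta)^{-1}$ is the Laplace transform of $2\Delta\mathcal E$. Laplace transforms determine finite signed measures, so
$$\mathbb E[x_iw(\psi)]=m_i\,\mathbb E\,w(\psi+2\Delta_i\mathcal E)=m_ig_i,\qquad \mathbb E[x_ix_jw(\psi)]=g_i\mathbf 1_{i=j}+m_im_jg_{ij}.$$
This proves the formulas for $\bar y$ and $C$. Partial fractions in the same transforms give
$$(\Delta_i-\Delta_j)g_{ij}=\Delta_ig_i-\Delta_jg_j. \tag{5}$$
Therefore $(\Delta_i-\Delta_j)C_{ij}=m_im_j[\Delta_ig_i(1-g_j)-\Delta_jg_j(1-g_i)]$, which is the commutator formula. Finally, $g$ is strictly decreasing because $G>0$ almost surely. ∎

## 4 Uniform Analytic Approximation

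Theorem 1 involves the law of the gap, which has no closed form in general. To obtain an explicit approximation, we first condition on the cutoff and then control its fluctuations.

### 4.1 Conditional Moments and the Law of the Cutoff

Let $\gamma$ be the upward path formed by the two rays $z=\tau e^{\pm2\pi i/3}$, $\tau\ge0$. On this path
$$|1+az|\ge\sqrt3/2\qquad\text{for all }a\ge0. \tag{6}$$
Fix $s>0$. Until the end of Lemma 1, all quantities are taken at $s$. Append two coordinates with $a_{n+1}=a_{n+2}=1$ and $\beta_{n+1}=\beta_{n+2}=0$, so that $W=\sum_{j\le n+2}(a_j^2/2+\beta_j^2)$. By (2), the analytic continuation $\chi(z)$ of $e^z(1+z)^{-1}\mathbb E_se^{-zY}$ satisfies
$$\ln\chi(z)=\frac12\sum_{j=1}^{n+2}\Big[a_jz-\ln(1+a_jz)+\frac{\beta_j^2z^2}{1+a_jz}\Big]. \tag{7}$$
Define
$$Z=\frac1{2\pi i}\int_\gamma\chi\,dz,\qquad\langle h\rangle=\frac1{2\pi iZ}\int_\gamma h\chi\,dz .$$
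For a polynomial $f$, the expectation $\mathbb E_vf$ is a rational function of $v$, which we also evaluate at complex $v$.

**Lemma 1.** *For every $s>0$:*

1. *$Z\asymp W^{-1/2}$ and $F(t(s))\asymp e^{-\Lambda(s)}$. The density of $x$ given $\psi\le t(s)$ is at most $1/Z$ times the tilted density.*
2. *$\mathbb E[f(x)\mid\psi\le t(s)]=\langle\mathbb E_{s(1+z)}f\rangle$ for every polynomial $f$ of degree at most two.*
3. *$\langle z\rangle=O(W^{-1})$, $\langle z^2\rangle=-W^{-1}+O(W^{-2})$ and $\langle z^3\rangle=O(W^{-2})$. Also $Z^{-1}\int_\gamma|z|^j|\chi|\,|dz|\lesssim W^{-j/2}$ for $0\le j\le6$.*

*Proof.* Laplace inversion gives
$$\mathbb E[f(x);\psi\le t]=\frac1{2\pi i}\int_{s-i\infty}^{s+i\infty}e^{vt}L(v)\,\mathbb E_vf\,\frac{dv}v .$$
The integrand is analytic off $(-\infty,0]$, and for fixed parameters it is $O(|v|^{-1-n/2})$ as $|v|\to\infty$ with $\operatorname{Re}v\le s$. We may therefore move the path to $v=s(1+z)$, $z\in\gamma$. At $t=t(s)$ we have $e^{vt}L(v)\,dv/v=e^{1-D}\chi(z)\,dz$. This proves $F(t(s))=e^{1-D}Z$ and part 2.

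The original density is $e^{Y-D}$ times the tilted one, and $\psi\le t(s)$ means $Y\le1$. This gives the density bound and the identity
$$Z=\mathbb E_s[e^{Y-1};Y\le1]. \tag{8}$$

We next bound $\chi$. For $z\in\gamma$, $0\le a\le1$ and $r=a\tau$,
$$\operatorname{Re}[az-\ln(1+az)]=-\frac12\int_0^r\frac{u(1+u)}{1-u+u^2}\,du\le-\frac{a^2\tau^2}{4(1+\tau)},$$
$$\operatorname{Re}\frac{z^2}{1+az}=-\frac{\tau^2(1+r)}{2(1-r+r^2)}\le-\frac{\tau^2}{2(1+\tau)} .$$
Hence $|\chi|\le\exp(-W\tau^2/(4+4\tau))$. Since $W\ge1$, both $|\chi|$ and $|e^{Wz^2/2}|$ are at most $2e^{-\tau\sqrt W/4}$.

By (6) and (7), on all of $\gamma$ the difference $\ln\chi-Wz^2/2$ is $O(W\tau^3)$, and it equals $c_3z^3+O(W\tau^4)$ with $|c_3|\lesssim W$. Apply the inequality $|e^{v'}-e^v(1+v'-v)|\le|v'-v|^2\max(|e^v|,|e^{v'}|)$ to obtain
$$\chi(z)=e^{Wz^2/2}(1+c_3z^3)+O\big((W\tau^4+W^2\tau^6)e^{-\tau\sqrt W/4}\big).$$
The main term can be integrated along the imaginary axis. For $0\le j\le3$ and $U\sim\mathcal N(0,1/W)$ we get
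$$\frac1{2\pi i}\int_\gamma z^j\chi\,dz=(2\pi W)^{-1/2}\Big[\mathbb E(iU)^j+c_3\mathbb E(iU)^{j+3}+O(W^{-j/2-1})\Big]. \tag{9}$$
So $Z\lesssim W^{-1/2}$ always, and $Z\gtrsim W^{-1/2}$ when $W$ exceeds an absolute constant.

For the remaining $W$, Cantelli's inequality gives $\Pr_s\{Y\le1\}\ge1/W$, and Cauchy–Schwarz then gives $\mathbb E_s[Y\mid Y\le1]\ge-W$. By (8) and Jensen's inequality, $Z\ge e^{-1-W}/W$. This completes part 1. Part 3 follows from (9) and the bound on $|\chi|$. ∎

We now compare a tilt $s$ with $\theta$, recalling that $W=W(\theta)$. Put
$$k=s/\theta,\qquad Q=\max(k,1/k),\qquad X=\Big|\int_\theta^sW(v)\frac{dv}v\Big| .$$

**Lemma 2.** *We have $\theta\ge1/(2\sigma)$ and $V(\theta)\ge1/32$. For every $s>0$,*
$$\ln Q\le X,\qquad Q^{-2}\le W(s)/W\le Q^2,\qquad 1-Q^{-2}\le2X/W, \tag{10}$$
$$X\lesssim1+\Big|\ln\frac{F(t(s))}\rho\Big|+\ln\Big(1+\frac{(t(s)-\mathbb E\psi)_+}\sigma\Big). \tag{11}$$
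*If $s$ is the random solution of $t(s)=T$, then for every $j\ge1$ the moments $\mathbb EX^j$ and $\mathbb Ek^{-j}$ are bounded in terms of $j$ alone. Moreover, for $u\ge1$,*
$$\Pr\{k\ge u\}\lesssim e^{-\nu[\Lambda(u\theta)-\Lambda(\theta)]}\le u^{-d}. \tag{12}$$

*Proof.* The bounds (10) follow by integration from $W(v)\ge1$ and $|vW'(v)|\le2W(v)$.

Since $a_i(s)=2s\Delta_i(1-a_i(s))$, we have
$$(1-a_1(s))^3s^2\sigma^2\le V(s)\le s^2\sigma^2 .$$
Thus $\Lambda(s)\le s^2\sigma^2$, and (4) gives $\theta\ge s_0:=1/(2\sigma)$.

For $s\ge s_0$, either $a_1(s)\ge1/2$ and $V(s)\ge1/8$, or the display gives $V(s)\ge1/32$. By (3), $W(s)\le66\,s\Lambda'(s)$ in this range. For $s<s_0$ we have $W(s)\le2$ and
$$t(s)-\mathbb E\psi\ge1/s-s\sigma^2\ge\sigma s_0/s .$$
Hence $X\le66|\Lambda(s)-\Lambda(\theta)|+2\ln_+(s_0/s)$, and Lemma 1(1) gives (11).

At least $\lambda/2$ offspring have value at least $T$. Therefore, for $j\ge2$,
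$$\mathbb E(T-\mathbb E\psi)_+^j\le2\,\mathbb E|\psi-\mathbb E\psi|^j\le2(j-1)^j\sigma^j. \tag{13}$$
The last step is the hypercontractive bound $\|f\|_j\le(j-1)\|f\|_2$ for Gaussian polynomials of degree two [14, Ch. 5]. Now (1), (11) and (13) bound $\mathbb EX^j$.

If $k<1$, then $p\ge F(t(\theta))\gtrsim\rho$, so
$$1/k\le e^X\lesssim(1+p/\rho)^K\big(1+(T-\mathbb E\psi)_+/\sigma\big)^K .$$
This bounds $\mathbb Ek^{-j}$. Finally, $k\ge u$ means $p\le F(t(u\theta))$, so (1) and Lemma 1(1) give the first bound in (12). The second holds because $\nu\ge2$ and $v\Lambda'(v)\ge d(v)/2\ge d/2$ for $v\ge\theta$. ∎

### 4.2 Derivation of the Covariance

**Theorem 2 (main result).** *There are absolute constants $K$ and $d_0$ such that the following holds for all $n$, $H\succ0$, $m$ and $\lambda\ge2\mu$. Let $\theta$ solve (4), and put*
$$A=2\theta H(I+2\theta H)^{-1},\qquad b=Am,\qquad d=\tfrac12\operatorname{tr}A^2,\qquad P=2\theta H+\frac{bb^T}{1+d}.$$
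*Then*
$$\boxed{K^{-1}(I+P)\preceq C^{-1}\preceq K(I+P).}\tag{14}$$
*If $d\ge d_0$, then moreover*
$$\boxed{(1-K/d)\,P\preceq C^{-1}-I\preceq(1+K/d)\,P.}\tag{15}$$

*Proof.* Put $\xi=\Sigma^{-1/2}(y-\Sigma m)$, and let $M=\Sigma^{-1/2}C\Sigma^{-1/2}$ be its covariance. We compare $M$ with $\widehat M=I-\beta\beta^T/W$, which satisfies
$$\widehat M^{-1}=I+\frac{\beta\beta^T}{1+d}=\Sigma^{1/2}(I+P)\Sigma^{1/2}. \tag{16}$$

*Step 1: conditioning on the cutoff.* Let $t(s)=T$, take $\langle\cdot\rangle$ at this $s$, and write $\mathbb E^T$ for expectation given $T$. Put
$$\zeta=k(1+z)-1,\qquad R=(I+\zeta A)^{-1},$$
so that $s(1+z)=\theta(1+\zeta)$. By (2), under the tilt $\theta(1+\zeta)$ the vector $\xi_\theta$ has mean $-\zeta R\beta$ and covariance $R$. These identities extend from real to complex $\zeta$, so Lemma 1(2) gives
$$\mathbb E^T\xi=-\langle\zeta R\beta\rangle,\qquad \mathbb E^T\xi\xi^T=\langle R+\zeta^2R\beta\beta^TR\rangle. \tag{17}$$
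By (6), for $0\le a\le1$,
$$|1+a\zeta|\ge\tfrac{\sqrt3}2(1-a+ak), \tag{18}$$
so $\|R\|\lesssim\max(1,1/k)$.

Write $O_*(h)$ for a quantity bounded by $KQ^K(1+X)^Kh$. By (10), both $k-1$ and $W/W(s)-1$ are $O_*(1/W)$. Since $\zeta=(k-1)+kz$, Lemma 1(3) gives
$$\langle\zeta\rangle=O_*(W^{-1}),\qquad\langle\zeta^2\rangle=-W^{-1}+O_*(W^{-2}),\qquad\langle\zeta^3\rangle=O_*(W^{-2}). \tag{19}$$
It also gives $\langle h\rangle=O_*(W^{-j/2})$ whenever $|h|\le|\zeta|^j$ on $\gamma$, for $j\le6$.

Fix $u\in\mathbb R^n$ and let $B(u)=u^TAu+(u^T\beta)^2/W$. The identity $R=I-\zeta A+\zeta^2A^2R$ gives
$$\langle u^TRu\rangle=|u|^2+O_*(B(u)/W),$$
$$\zeta u^TR\beta=\zeta\,u^T\beta-\zeta^2u^TA\beta+\zeta^3u^TA^2R\beta .$$
In the second line, all three coefficients are $O_*(\sqrt{WB(u)})$ and the first two do not depend on $z$. The square of that line is
$$\zeta^2(u^T\beta)^2-2\zeta^3(u^T\beta)(u^TA\beta)+O_*\big(WB(u)(|\zeta|^4+|\zeta|^6)\big).$$
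Inserting these expansions and (19) into (17), we obtain
$$\mathbb E^T(u^T\xi)^2=u^T\widehat Mu+O_*(B(u)/W),\qquad(\mathbb E^Tu^T\xi)^2=O_*(B(u)/W). \tag{20}$$

*Step 2: proof of (15).* If $d_0$ is large enough, Lemma 2 shows that the factors $Q^K(1+X)^K$ in (20) have bounded expectation. Using $(\mathbb Eu^T\xi)^2\le\mathbb E(\mathbb E^Tu^T\xi)^2$, we get
$$|u^T(M-\widehat M)u|\lesssim B(u)/W.$$
Let $S=\Sigma^{1/2}P\Sigma^{1/2}=A+\beta\beta^T/(1+d)$. For $u=\widehat M^{-1}v$, equation (16) gives
$$\frac{B(u)}W\le\frac{2\,v^TAv}W+\frac{3(v^T\beta)^2}{(1+d)^2}\le\frac{3\,v^TSv}{1+d}.$$
Thus $\pm(M-\widehat M)\preceq\varepsilon\widehat MS\widehat M$ with $\varepsilon=K/d$, and we may assume $\varepsilon\le1/2$. The matrix $S_1=\widehat M^{1/2}S\widehat M^{1/2}$ satisfies $0\preceq S_1\preceq I$, and
$$I-\varepsilon S_1\preceq\widehat M^{-1/2}M\widehat M^{-1/2}\preceq I+\varepsilon S_1 .$$
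Inverting gives $-\varepsilon S\preceq M^{-1}-\widehat M^{-1}\preceq2\varepsilon S$. Multiplying by $\Sigma^{-1/2}$ on both sides proves (15).

*Step 3: proof of (14).* Now $d$ is arbitrary, so $k$ may have heavy tails. Let $|u|=1$, so that $B(u)\le2$. By Lemma 2, the errors in (20) contribute $O(1/W)$ on the event $k\le2$.

On the event $k>2$, write
$$\xi=\Sigma^{-1/2}\Sigma_s^{1/2}\xi'+\Sigma^{-1/2}(\Sigma_s-\Sigma)m,\qquad\xi'=\Sigma_s^{-1/2}(y-\Sigma_sm).$$
Formula (17), with $\theta$ replaced by $s$ and $\zeta$ by $z$, gives $\|\mathbb E^T\xi'\xi'^T\|\lesssim1$. For $v\ge\theta$ we have $\Sigma_v\preceq\Sigma$ and $v\frac d{dv}\Sigma_vm=-\Sigma_v^{1/2}\beta_v$. Hence the second summand has norm at most $\int_\theta^s|\beta_v|\,dv/v\le X$. Also $X\gtrsim W$ on this event, by (10). Therefore
$$\mathbb E^T(u^T\xi)^2+u^T\widehat Mu\lesssim(1+X)^2\lesssim(1+X)^3/W .$$
Averaging over both events gives $\|M-\widehat M\|\lesssim1/W$.

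With probability at least $1/2$ we have $Q\le e^X\le K$. In that case Lemma 1(1) bounds the conditional density of $u^T\xi$ by $O(\sqrt W)$. A density bounded by $h$ has variance at least $1/(12h^2)$, so $M\succeq(c/W)I$. Also $\widehat M\succeq I/W$. The bound $\|M-\widehat M\|\lesssim1/W$ therefore gives $M\preceq K\widehat M$ and $\widehat M\preceq KM$. By (16), this is (14). ∎

## 5 Learning the Hessian

### 5.1 The Inverse Relation and Its Cost

**Corollary 1.** *Fix $n$, $H$ and $m$, and let $\alpha=2/\mathbb EG$. As $\rho\to0$, with $\mu$ bounded or not,*
$$\alpha CH=I+O(\rho^{2/n}),\qquad\alpha\mu\,C^{\rm av}H=I+O(\rho^{2/n}).$$
*The constants here and in the proof may depend on $n$, $H$ and $m$.*

*Proof.* Substitute $x=\sqrt t\,u$ and use the symmetry $u\mapsto-u$. Then $F(t)$ is a constant multiple of $t^{n/2}f(t)$, where
$$f(t)=\int_{J(u)\le1}e^{-t|u|^2/2}\cosh(\sqrt t\,u^Tm)\,du,$$
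and
$$\mathbb E[y\mid T=t]=\frac{\sqrt t}{f(t)}\int_{J(u)\le1}u\,e^{-t|u|^2/2}\sinh(\sqrt t\,u^Tm)\,du .$$
Both functions are smooth on $[0,\infty)$, and $F^{2/n}$ has positive derivative there. So on the event $p\le3/4$, the vector $\mathbb E^Ty$ is a Lipschitz function of $p^{2/n}$, and
$$\mathbb E^TG=\frac1{F(T)}\int_0^TF\asymp T\asymp p^{2/n}.$$
The complementary event has probability at most $e^{-\lambda/8}$ by Hoeffding's inequality. Its contribution below is negligible, by (13) and $|y|^2\le T/\Delta_n$.

By (1), we get $\mathbb EG\asymp\rho^{2/n}$ and $\mathbb EG^2\le\mathbb ET^2=O(\rho^{4/n})$. Also
$$\mathbb E\big((p/\rho)^{2/n}-1\big)^2\le\mathbb E\big((p/\rho)^2-1\big)^2=O(1/\mu),$$
so ${\rm Cov}(\mathbb E^Ty)=O(\rho^{4/n}/\mu)$.

In Theorem 1, $g_i=\mathbb EG/(2\Delta_i)+O(\mathbb EG^2)$, while $g_{ij}$ and $g_ig_j$ are $O(\mathbb EG^2)$. This proves the first claim. Conditional independence of the winners gives $\mu C^{\rm av}=C+(\mu-1){\rm Cov}(\mathbb E^Ty)$, which proves the second. ∎

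**For the rest of this section, $m=0$.** Then $\mu C^{\rm av}=C$ and $W=1+d$. Put $q_i=2\theta\Delta_i$, so that $a_i=q_i/(1+q_i)$. By (14) and (17),
$$C_{ii}=g_i=(1-a_i)M_i,\qquad M_i=\mathbb E\Big\langle\frac1{1+a_i\zeta}\Big\rangle\asymp1. \tag{21}$$

**Theorem 3.** *At the optimum, with absolute constants,*
$${\rm cond}(HC)-1\asymp\frac{\kappa-1}{1+2\theta\Delta_1}.$$

*Proof.* By (5), the extreme eigenvalues of $HC$ are $\Delta_1g_1$ and $\Delta_ng_n$. We have $2\theta\Delta_ig_i=a_iM_i$. By (18) and Lemma 2,
$$a_1M_1-a_nM_n=(a_1-a_n)\,\mathbb E\Big\langle\frac1{(1+a_1\zeta)(1+a_n\zeta)}\Big\rangle\lesssim a_1-a_n .$$
Since $(a_1-a_n)/a_n=(\kappa-1)/(1+q_1)$, the upper bound follows.

For the lower bound, (5) gives ${\rm cond}(HC)-1=(\kappa-1)g_{1n}/g_n$. Increasing functions of $G$ are positively correlated, and $1-e^{-u/2}\ge(1-e^{-u})/2$. Hence
$$g_{1n}\ge\mathbb E\big[(1-e^{-G/(4\Delta_1)})(1-e^{-G/(4\Delta_n)})\big]\ge g_1g_n/4 .$$
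Finally $g_1\asymp1/(1+q_1)$ by (21). ∎

For fixed $H$, equation (4) makes $\theta$ of order $\rho^{-2/n}$. So whenever $\kappa>1$, the rate in Corollary 1 is attained and the condition $\rho\to0$ is necessary.

**Corollary 2.** *Let $\kappa\ge2$ and $0<\varepsilon\le c$, and put $\lambda_\varepsilon=\varepsilon^{-n/2}\prod_i(\Delta_i/\Delta_n)^{1/2}$. At the optimum, the inequality ${\rm cond}(HC)\le1+\varepsilon$ holds if $\lambda/\mu\ge K^n\lambda_\varepsilon$, and fails if $\lambda/\mu\le K^{-n}\lambda_\varepsilon$.*

*Proof.* By Theorem 3, ${\rm cond}(HC)-1\asymp1/(\kappa^{-1}+q_n)$. So, for suitable absolute constants, the inequality is implied by $q_n\ge K'/\varepsilon$ and implies $q_n\ge c'/\varepsilon$. Insert these bounds into (4), which reads
$$\ln(\lambda/\mu)=\tfrac12\sum_i\ln(1+q_n\Delta_i/\Delta_n)+O(n).\qquad∎$$

### 5.2 A Relation Free of the Dimension

Theorem 2 suggests subtracting the identity from $C^{-1}$. This removes the exponential cost. Let $\|H\|_F$ denote the Frobenius norm, and put
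$$\delta=\min\Big\{\frac{\Delta_1}{\|H\|_F},\ \frac{\ln\kappa}{\ln(\lambda/\mu)}\Big\}\le1 .$$

**Theorem 4.** *At the optimum, $C^{-1}-I\succeq c\,\theta H$. If $\mu\ge2$, or if $\mu=1$ and $\delta\le1/6$, then*
$$\boxed{{\rm cond}\big(H^{-1}(C^{-1}-I)\big)\le1+K\delta .}$$
*For $\mu=1$, the bound $1+K\delta\ln(e\kappa)$ holds without restriction.*

In particular, $(2,4)$-selection already determines the shape of every Hessian within an absolute constant factor, whatever its dimension and condition number.

*Proof.* The eigenvalues of $(2\theta H)^{-1}(C^{-1}-I)$ are $r_i=(1-g_i)/(a_iM_i)$.

*Step 1: $r_i\gtrsim1$.* Choose $t_0<t_1$ with $F(t_0)=3\rho/2$ and $F(t_1)=7\rho/4\le7/8$. Chebyshev's inequality gives $t_1\le\mathbb E\psi+3\sigma$. By (10) and (11), the tilts corresponding to $t_0$ and $t_1$ have $X,Q\lesssim1$. By (3), $|t(s)-t(\theta)|\le QX/\theta$, so $t_1-t_0\lesssim1/\theta$.

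Marginals of log-concave functions are log-concave [15], so $F$ is log-concave. Hence, when $T\le t_0$,
$$\Pr\{G>u\mid T\}=\frac{F(T-u)}{F(T)}\le e^{-hu},\qquad h=\frac{\ln(7/6)}{t_1-t_0}\gtrsim\theta .$$
By (1), $\rho/p$ has mean $1$ and a bounded moment of order $3/2$. Hölder's inequality gives $\Pr\{T\le t_0\}=\Pr\{\rho/p\ge2/3\}\gtrsim1$. Therefore
$$1-g_i=\mathbb Ee^{-G/(2\Delta_i)}\gtrsim\frac{2h\Delta_i}{1+2h\Delta_i}\gtrsim a_i .$$
With (21) this gives $r_i\gtrsim1$, which is the first claim.

*Step 2: differences of the $r_i$.* Put
$$\eta_i=\mathbb E\Big\langle\frac\zeta{1+a_i\zeta}\Big\rangle,\qquad\eta_{1i}=\mathbb E\Big\langle\frac{\zeta^2}{(1+a_1\zeta)(1+a_i\zeta)}\Big\rangle .$$
Then $M_i=1-a_i\eta_i$, $r_i=1+\eta_i/M_i$ and $\eta_i-\eta_1=(a_1-a_i)\eta_{1i}$. Consequently
$$r_i-r_1=(a_1-a_i)\,\frac{\eta_{1i}-\eta_1\eta_i}{M_1M_i}. \tag{22}$$
By (18), (19), the bound following (19), and Lemma 2, the event $k\le2$ contributes $O(1/W)$ to $\eta_i$ and to $\eta_{1i}$. On the event $k>2$, (18) gives
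$$|\zeta/(1+a_i\zeta)|\lesssim(1+|z|)\min(k,1/a_i). \tag{23}$$

We need a sharper tail bound for $k$. Suppose $d\ge\phi a_1^2$, where $\phi\in\{\tfrac12,2\}$. Since $d\ge1/32$, for $u\ge1$ we have
$$d(u\theta)\ge\frac{u^2d}{(1+a_1u)^2}\ge\big(\phi^{-1/2}+\sqrt{32}/u\big)^{-2}\ge\phi-K/u .$$
At the optimum $V(v)=d(v)$ is increasing, so $v\Lambda'(v)\ge d(v)$. By (12), $\Pr\{k\ge u\}\lesssim u^{-\nu\phi}$. There are two cases.

- If $d\ge2a_1^2$, take $\phi=2$. Then $\mathbb Ek^3\lesssim1$, and (10) with Hölder's inequality gives $\mathbb E[k^2;k>2]\lesssim\mathbb E[k^2X]/W\lesssim1/W$. So $\eta_i$ and $\eta_{1i}$ are $O(1/W)$. Set $\omega=1$.
- If $d<2a_1^2$, then $W<3$ and $a_1>1/8$. Take $\phi=\tfrac12$, which is always allowed. Then $\mathbb E\min(k,1/a_n)\lesssim\omega$, where $\omega=1$ for $\mu\ge2$ and $\omega=\ln(e/a_n)$ for $\mu=1$. By (23), $\eta_1=O(1)$, while $\eta_i$ and $\eta_{1i}$ are $O(\omega)$.

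In both cases, (21), (22) and Step 1 give
$${\rm cond}\big(H^{-1}(C^{-1}-I)\big)-1\lesssim\omega\,(a_1-a_n)/W. \tag{24}$$

*Step 3: eliminating $\theta$.* Since $a_i/a_1\ge\Delta_i/\Delta_1$,
$$a_1\le\sqrt{2d}\,\Delta_1/\|H\|_F\le W\Delta_1/\|H\|_F. \tag{25}$$
Put $\ell=1+\ln(1+q_1)$. The inequality $-\ln(1-a)-a\le a^2(1-\ln(1-a))$ gives $\ln(\lambda/\mu)=\Lambda(\theta)\le2W\ell$. Also
$$(a_1-a_n)\ell\le\int_{q_n}^{q_1}\frac{\ln\kappa+1+\ln(1+q)}{(1+q)^2}\,dq\le2\ln\kappa .$$
Together these bounds give $(a_1-a_n)/W\le4\delta$.

It remains to bound $\omega$ when $\mu=1$ and $d<2a_1^2$. Here $a_n\ge a_1/\kappa$, so $\omega\lesssim\ln(e\kappa)$. Suppose in addition that $\delta\le1/6$. By (25), $\Delta_1/\|H\|_F>1/2$, so $\ln\kappa\le\frac16\ln\lambda\le\ell$. Then $q_n=q_1/\kappa\ge a_1/e\gtrsim1$, and $\omega\lesssim1$. The theorem now follows from (24). ∎

**Corollary 3.** *Let $0<\varepsilon<1$ and $n\ge K\kappa^2/\varepsilon^2$. Run $(1,2)$-selection at the optimum for $N\ge K\kappa^2n^2/\varepsilon^2$ iterations, and let $C^{\rm stat}=\frac1N\sum_jy_jy_j^T$. With probability at least $1-2e^{-n}$, there is $\alpha>0$ such that*
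$$\alpha H\preceq(C^{\rm stat})^{-1}-I\preceq(1+\varepsilon)\alpha H.$$

*Proof.* The density of $y$ is at most twice the standard Gaussian density. So $y$ is sub-Gaussian with an absolute constant and $C\succeq cI$. Theorem 1 gives $C\preceq I$.

For $N\ge n$ independent copies of a centered isotropic vector with bounded sub-Gaussian norm, the empirical second moment is within $O(\sqrt{n/N})$ of $I$ in operator norm, with probability at least $1-2e^{-n}$ [16, Thm. 4.6.1]. Applying this to $C^{-1/2}y$ gives $\|(C^{\rm stat})^{-1}-C^{-1}\|\lesssim\sqrt{n/N}$.

By Theorem 4 and Lemma 2, the least eigenvalue of $C^{-1}-I$ is $\gtrsim\theta\Delta_n\gtrsim1/(\kappa\sqrt n)$. For large $K$, the relative sampling error is therefore at most $\varepsilon/10$. Since $\delta\le\kappa/\sqrt n$, Theorem 4 completes the proof. ∎

### 5.3 Two Test Landscapes

*The order $1/d$ in (15) is attained.* Take $H=I$ and $\mu=1$, and let $\lambda\to\infty$, so that $d\to n/2$. From $nC_{11}=\int_0^\infty(1-F)^\lambda$ and from (4),
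$$C_{11}\sim\tfrac2n\,\Gamma(1+\tfrac2n)\big(\Gamma(1+\tfrac n2)/\lambda\big)^{2/n},\qquad2\theta\sim e\,\lambda^{2/n}(1+\tfrac n2)^{-1/n}.$$
By Stirling's formula, the limit of $2\theta C_{11}$ is $1+(\ln2\pi-2\gamma_E)/n+O(n^{-2})$, where $\gamma_E$ is Euler's constant. The coefficient of $1/n$ is about $0.68$.

*The logarithm for $\mu=1$ in Theorem 4 is necessary.* Take $(1,2)$-selection and $H={\rm diag}(1,\varepsilon)$ with $\varepsilon\to0$. Then $G=2|uv+\varepsilon u'v'|$ for independent standard normal $u,v,u',v'$. Hence
$$1-g_2\ge e^{-2}\Pr\{|uv|\le\varepsilon\}\Pr\{|u'v'|\le1\}\gtrsim\varepsilon\ln(1/\varepsilon),$$
while $g_1$ tends to a limit in $(0,1)$. So ${\rm cond}(H^{-1}(C^{-1}-I))\gtrsim\ln\kappa$.

## 6 Conclusion

In the static model of [2], selection adds the explicit matrix $P$ to the inverse covariance of the mutations. This description of $C^{-1}$ is correct within an absolute factor for every positive definite quadratic landscape, every parent and every $\lambda\ge2\mu$, and it becomes exact as the effective dimension grows. At the optimum, the classical inverse relation appears only when $2\theta H$ dominates the identity, which takes an exponentially large population. Subtracting the identity from $C^{-1}$ reveals the Hessian without that cost.

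We have not computed the absolute constants. Theorems 3 and 4 are proved at the optimum only, whereas Theorems 1 and 2 and Corollary 1 hold about any parent.

## References

1. G. Rudolph. On correlated mutations in evolution strategies. *Parallel Problem Solving from Nature 2*, 1992.
2. O. M. Shir, J. Roslund, A. Yehudayoff. On the theoretical capacity of evolution strategies to statistically learn the landscape Hessian. arXiv:1606.07262, 2016.
3. O. M. Shir, A. Yehudayoff. On the statistical learning ability of evolution strategies. *FOGA*, 2017.
4. O. M. Shir, A. Yehudayoff. On the covariance-Hessian relation in evolution strategies. *Theoret. Comput. Sci.* 801:157–174, 2020. arXiv:1806.03674.
5. Y. Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. *GECCO*, 2012. arXiv:1204.4141.
6. H.-G. Beyer. Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. *Evol. Comput.* 22, 2014.
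7. T. Glasmachers, O. Krause. Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732.
8. A. Gissler. *Linear convergence of evolution strategies with covariance matrix adaptation.* PhD thesis, École polytechnique, 2024.
9. G. M. Tallis. Elliptical and radial truncation in normal populations. *Ann. Math. Statist.* 34, 1963.
10. F. Palombi, S. Toti, R. Filippini. Numerical reconstruction of the covariance matrix of a spherically truncated multinormal distribution. arXiv:1202.1838.
11. I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.
12. H. E. Daniels. Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25, 1954.
13. S. O. Rice. Distribution of quadratic forms in normal random variables: evaluation by numerical integration. *SIAM J. Sci. Stat. Comput.* 1, 1980.
14. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
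15. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
16. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
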